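# On the Degree of the Boundaries that a Sample Can Support: Discriminant Analysis with Smooth Strongly Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ groups in $\mathbb R^p$ differ in location and share an unknown error density $e^{-V}$, where $I\preceq\nabla^2V\preceq\rho I$ in some unknown system of linear coordinates. No symmetry or independence is assumed. For fixed $k\ge2$ and $\rho>1$, large $p$, and sample sizes $(p+1)^2\le n\le\exp(p^{1/5})$, the minimax excess probability of misclassification is shown to be of exact order $\log p/\log n$. It is attained by polynomial boundaries whose degree is of order $\log n/\log p$. The lower bound comes from a family of errors for which linear discriminant analysis is not the Bayes rule, although no sample rule improves on it, on average, by more than $O(1/n)$. The upper bound rests on a sharp, dimension-free inequality for polynomial approximation under an arbitrary strongly log-concave measure.

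*AMS subject classification:* 62H30, 62C20, 41A10, 60E15.

*Key words and phrases:* Bayes error, inverse location regression models, minimax rate, polynomial discriminant rules, strong log-concavity.

## 1. INTRODUCTION

Let $(x,g)$ consist of a feature vector $x\in\mathbb R^p$ and a label $g\in\{1,\dots,k\}$. Group $i$ has prior probability $\pi_i\ge0$ and density $f_i$, and we put $w_i=\pi_if_i$. A rule $r:\mathbb R^p\to\{1,\dots,k\}$ has error $L(r)=P[r(x)\ne g]$. The smallest error $L^*$ is obtained by selecting the largest $w_i(x)$, and

$$L(r)-L^*=\int\big[\max_iw_i(x)-w_{r(x)}(x)\big]\,dx. \tag{1}$$

A sample rule is built from a set $D_n$ of $n$ independent copies of $(x,g)$. Its error given $D_n$ is written $L_n$.

We work with the inverse location regression model

$$x\mid g=i\ \overset{D}{=}\ \mu_i+Au, \tag{2}$$

where $A$ is invertible and $u$ has a density $f=e^{-V}$ with $V\in C^2(\mathbb R^p)$ and

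$$I\preceq\nabla^2V\preceq\rho I. \tag{3}$$

The priors, the centroids, $A$ and $V$ are all unknown. The value $\rho=1$ gives the Gaussian model. Any $\rho>1$ gives a nonparametric family, which contains skewed errors and errors with dependent coordinates. Define

$$R_n(p,k,\rho)=\inf\,\sup\,(EL_n-L^*),$$

with the infimum over all sample rules and the supremum over all models (2)–(3).

The main result is that, for fixed $k\ge2$ and $\rho>1$ and all large $p$,

$$R_n(p,k,\rho)\asymp\frac{\log p}{\log n}\qquad\text{when }(p+1)^2\le n\le\exp(p^{1/5}). \tag{4}$$

Thus a sample size polynomial in $p$ suffices for any fixed accuracy, but the exponent must grow like the reciprocal of that accuracy.

Section 2 relates this to earlier work. Section 3 shows that the Bayes rule is close to a polynomial rule whose degree does not depend on $p$. Section 4 proves (4) and treats a least squares rule. Section 5 allows unequal dispersions, Section 6 contains comments, and Section 7 supplies two auxiliary arguments.

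## 2. BACKGROUND AND MOTIVATION

Velilla and Hernández (2002) asked why linear discriminant analysis (LDA) performs well on non-Gaussian data. They proved its strong consistency in model (2) for fixed $p$, equal priors, and spherical errors with finite variance and a continuous, strictly decreasing radial density. In their closing section they contrast this with an informal explanation of Hastie, Tibshirani and Friedman (2001, sec. 4.3): the true boundary may be complicated, but a sample of realistic size can only determine a linear or quadratic one. Hand (2006) gives empirical evidence in the same direction.

To make the second explanation precise, one must know how much is lost by using boundaries of low degree, and whether any other method could recover the loss. The usual theories do not say.

- Minimax results for high-dimensional LDA, such as those of Cai and Zhang (2018) and Bing and Wegkamp (2022), concern models in which the target boundary is linear.
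- Work on non-Gaussian mixtures with $n$ proportional to $p$ describes particular linear procedures (Pesce et al. 2023; Mai and Liao 2024; Yaakoubi et al. 2026).
- Nonparametric rates (Audibert and Tsybakov 2007) have the form $n^{-c/p}$ at fixed smoothness, and are uninformative in the range of (4).

The closest earlier result is due to Bizeul and Klartag (2025). They obtain the rate $\log p/\log n$ for the regression of Lipschitz functions, for log-concave designs that admit the same rate of polynomial approximation as the Gaussian measure. Their lower bound uses random polynomials, an idea also used in Section 4.2. Polynomial regression as a tool for classification under log-concave laws goes back at least to Kalai et al. (2008).

In model (2) the design is an unknown dependent measure, so the approximation property has to be proved. Theorem 1 proves it, with the Gaussian constant, for every strongly log-concave measure. I know of no earlier proof. A related improvement of the Poincaré inequality at degree two is in Cordero-Erausquin, Fradelizi and Maurey (2004). E. Milman (2018) compares the eigenvalues of such measures with the Gaussian ones by optimal transport, but transport does not preserve polynomials.

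A probability measure is *$\kappa$-strongly log-concave* if it has a density $e^{-V}$ with $V-\kappa|x|^2/2$ convex, the value $+\infty$ being allowed. The following facts are standard (Brascamp and Lieb 1976; Saumard and Wellner 2014; Bakry, Gentil and Ledoux 2014).

- The property is preserved by products, marginals and conditioning on convex sets.
- Convolution with $N(0,\Sigma)$ changes $\kappa$ to $(\kappa^{-1}+\|\Sigma\|)^{-1}$.
- Such a measure $\mu$ satisfies the Poincaré inequality $\operatorname{Var}_\mu\psi\le\kappa^{-1}\int|\nabla\psi|^2d\mu$.
- It also satisfies the logarithmic Sobolev inequality $KL(\nu\|\mu)\le(2\kappa)^{-1}\int|\nabla\log(d\nu/d\mu)|^2d\nu$.

Below, $\mathcal P_d$ is the space of polynomials of degree at most $d$. Its dimension in $p$ variables is $N=\binom{p+d}{d}\le(p+1)^d$. The standard normal density on $\mathbb R^p$ is $\phi_p$, with $\phi=\phi_1$ and distribution function $\Phi$. Matrix and tensor norms are operator norms unless marked $F$ for Frobenius. The constants $c,C>0$ are absolute unless stated otherwise.

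## 3. POLYNOMIAL BOUNDARIES

### 3.1 An approximation inequality

Put $E_d(\psi)=\inf_{P\in\mathcal P_d}\int(\psi-P)^2d\mu$. The first term $E_0(\psi)$ is the variance. The next result says that the Poincaré inequality remains true when all the other terms are added to its left side.

**Theorem 1.** *Let $\mu$ be $\kappa$-strongly log-concave on $\mathbb R^p$, and let $\psi\in C^1(\mathbb R^p)$ have $\int|\nabla\psi|^2d\mu<\infty$. Then*

$$\sum_{d=0}^\infty E_d(\psi)\le\frac1\kappa\int|\nabla\psi|^2d\mu. \tag{5}$$

*In particular, $E_d(\psi)\le[\kappa(d+1)]^{-1}\int|\nabla\psi|^2d\mu$.*

For $\mu=N(0,\kappa^{-1}I)$, the Hermite expansion shows that (5) is an equality for every $\psi$.

The proof starts from a special case. It uses the heat flow computation of Klartag and Putterman (2023), keeping a curvature term. The Rayleigh quotient then bounds an order of vanishing, as frequency functions do in unique continuation (Poon 1996).

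**Proposition 1.** *Let $\mu$ be 1-strongly log-concave with compact support, and let $d\ge1$. If a polynomial $h$ is orthogonal to $\mathcal P_{d-1}$ in $L^2(\mu)$, then $\int|\nabla h|^2d\mu\ge d\int h^2d\mu$.*

**Proof.** Normalize $\int h^2d\mu=1$ and put $\Lambda_0=\int|\nabla h|^2d\mu$. Let $Y_s=X+\sqrt sZ$, with $X\sim\mu$ and $Z$ an independent standard normal vector. Write $f_s=e^{-W_s}$ for the density of $Y_s$, so that $\nabla^2W_s\succeq(1+s)^{-1}I$. Define

$$h_s(y)=E[h(X)\mid Y_s=y],\qquad m(s)=\int h_s^2f_s,\qquad e(s)=\int|\nabla h_s|^2f_s.$$

Gaussian convolution is injective, so $m(s)>0$. With $\mathcal L_s=\Delta-\nabla W_s\cdot\nabla$, Appendix 7.1 gives

$$m'=-e,\qquad e'=-\int(\mathcal L_sh_s)^2f_s-\int\nabla h_s\cdot(\nabla^2W_s)\nabla h_s\,f_s. \tag{6}$$

Since $e=-\int h_s(\mathcal L_sh_s)f_s$, the Cauchy–Schwarz inequality yields $e'\le-e^2/m-e/(1+s)$. Hence $\Lambda=e/m$ satisfies $\Lambda'\le-\Lambda/(1+s)$, and $(1+s)\Lambda(s)$ is nonincreasing.

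To find its initial value, note that the law of $X$ given $Y_s$ is $s^{-1}$-strongly log-concave, and that $\nabla h_s(Y_s)=s^{-1}\operatorname{Cov}(h(X),X\mid Y_s)$. The conditional Poincaré inequality, applied to linear functions and to $h$, gives

$$|\nabla h_s(Y_s)|^2\le s^{-1}\operatorname{Var}(h(X)\mid Y_s)\le E[|\nabla h(X)|^2\mid Y_s].$$

Taking expectations, $e(s)\le\Lambda_0$ and $0\le1-m(s)\le s\Lambda_0$. Therefore $\Lambda(s)\le\Lambda_0/(1+s)$ for all $s>0$. Integrating $(\log m)'=-\Lambda$ gives

$$m(s)\ge(1+s)^{-\Lambda_0}. \tag{7}$$

Now let $s\ge1$, $\tau=s^{-1/2}$ and $K_\tau(x,z)=\exp(\tau x\cdot z-\tau^2|x|^2/2)$. The substitution $y=\sqrt s\,z$ gives

$$m(s)=\int\frac{\big(\int h(x)K_\tau(x,z)\,d\mu(x)\big)^2}{\int K_\tau(x,z)\,d\mu(x)}\,\phi_p(z)\,dz.$$

The coefficient of $\tau^j$ in $K_\tau$ is a polynomial of degree $j$ in $x$. It is orthogonal to $h$ when $j<d$. By Taylor's formula and compactness of the support, the numerator is at most $B\tau^{2d}e^{B|z|}$ and the denominator is at least $B^{-1}e^{-B|z|}$. Here $B$ depends on $\mu$, $h$ and $d$, but not on $s$ or $z$. Thus $m(s)=O(s^{-d})$ as $s\to\infty$, and (7) forces $\Lambda_0\ge d$. ■

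**Proof of Theorem 1.** Rescale so that $\kappa=1$, and write $\mathcal E$ for the integral of the squared gradient.

Suppose first that $\mu$ has compact support and that $\psi\in\mathcal P_D$ has $\|\psi\|_2=1$. Decompose $\psi=\sum_{j=0}^D\psi_j$, with $\psi_j\in\mathcal P_j$ orthogonal to $\mathcal P_{j-1}$. The left side of (5) is then $\bar d=\sum_jj\|\psi_j\|_2^2$. We may assume $\bar d>0$.

Under the 1-strongly log-concave measure $\mu^{\otimes M}$, consider the orthogonal expansion

$$\psi^{\otimes M}=\sum_{j_1,\dots,j_M}\psi_{j_1}\otimes\dots\otimes\psi_{j_M}.$$

Each term is orthogonal to all polynomials of total degree less than $j_1+\dots+j_M$. Indeed, a monomial of smaller total degree has degree less than $j_l$ in some block $l$.

Fix $0<\varepsilon<\bar d$. Let $H$ be the sum of the terms with $j_1+\dots+j_M\ge M(\bar d-\varepsilon)$, and let $T$ be the sum of the others. The law of large numbers for the probabilities $\|\psi_j\|_2^2$ gives $\|T\|_2\to0$ and $\|H\|_2\to1$ as $M\to\infty$.

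Since $\mathcal P_D$ has finite dimension, $\mathcal E\le B\|\cdot\|_2^2$ on it for some $B$. Applying this in each block gives $\mathcal E(T)\le MB\|T\|_2^2$. Also $\mathcal E(\psi^{\otimes M})=M\mathcal E(\psi)$. By Proposition 1 and the triangle inequality,

$$\sqrt{M(\bar d-\varepsilon)}\,\|H\|_2\le\mathcal E(H)^{1/2}\le\sqrt{M\mathcal E(\psi)}+\sqrt{MB}\,\|T\|_2.$$

Divide by $\sqrt M$, let $M\to\infty$, and then let $\varepsilon\to0$. This proves (5) for polynomials.

On a compact set, a $C^1$ function and its gradient can be approximated uniformly by a polynomial and its gradient. Every partial sum in (5) is continuous in $L^2(\mu)$, so (5) holds for all $\psi$ when the support is compact.

For general $\mu$, restrict it to balls of increasing radius. For each $d$, the best approximating polynomials stay bounded in $L^2$ on a fixed ball of positive measure, so their coefficients converge along a subsequence. Fatou's lemma gives the bound for every partial sum. The last assertion follows because $E_d(\psi)$ is nonincreasing in $d$. ■

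### 3.2 Approximation of the Bayes rule

A *polynomial rule of degree $d$* is specified by polynomials $P_{ij}\in\mathcal P_d$, $i<j$. Group $i$ defeats group $j$ at $x$ if $P_{ij}(x)>0$, and loses otherwise. Group 1 is compared with group 2, the winner with group 3, and so on. The rule selects the last winner.

Let $\varepsilon_{ij}(P)$ be the integral of $|w_i-w_j|$ over the set where $P$ selects the group with the smaller $w$. At each comparison, the gap between the largest $w$ seen so far and that of the current winner grows by at most the corresponding integrand. Hence (1) gives

$$L(r)-L^*\le\sum_{i<j}\varepsilon_{ij}(P_{ij}). \tag{8}$$

**Theorem 2.** *Under (2)–(3), for every $d\ge1$ there is a polynomial rule $r$ of degree $d$ such that*

$$L(r)-L^*\le\sum_{i<j}\varepsilon_{ij}(P_{ij})\le\frac{(k-1)(\rho-1)^2}{32(d+1)}. \tag{9}$$

*The bound holds for every dimension, all centroids and all priors.*

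**Proof.** Affine maps preserve $\mathcal P_d$, so take $A=I$. Fix $i<j$. If $\pi_i\pi_j=0$ or $\mu_i=\mu_j$, a constant polynomial has $\varepsilon_{ij}=0$. Otherwise translate and rotate so that $\mu_j=0$ and $\mu_i=\delta e_1$ with $\delta>0$. Write $x=(t,a)\in\mathbb R\times\mathbb R^{p-1}$ and

$$\lambda(t,a)=\log\frac{w_i}{w_j}=\log\frac{\pi_i}{\pi_j}+V(t,a)-V(t-\delta,a).$$

Then $\nabla\lambda=\delta Se_1$, where $S$ is an average of Hessians of $V$. Thus $I\preceq S\preceq\rho I$, and $\sigma=e_1\cdot Se_1\ge1$. It follows that $\lambda(\cdot,a)$ increases through a unique zero $b(a)$, and that $b$ is $C^1$. Using $S^2\preceq(1+\rho)S-\rho I$,

$$|\nabla b|^2=\frac{|Se_1|^2}{\sigma^2}-1\le\frac{1+\rho}{\sigma}-\frac{\rho}{\sigma^2}-1\le\frac{(\rho-1)^2}{4\rho}.$$

In both groups $a$ has the same 1-strongly log-concave marginal law $\nu$. By Theorem 1, there is $Q\in\mathcal P_d$ such that

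$$\int(b-Q)^2d\nu\le\frac{(\rho-1)^2}{4\rho(d+1)}. \tag{10}$$

Let $f(t\mid a)=e^{-v(t)}$ be the conditional density under $f$. Since $v''\le\rho$,

$$1\ge f(t\mid a)\int e^{-v'(t)z-\rho z^2/2}dz=f(t\mid a)\sqrt{2\pi/\rho}\;e^{v'(t)^2/2\rho}.$$

Consequently

$$f(t\mid a)\le\sqrt{\rho/2\pi},\qquad|\partial_tf(t\mid a)|\le\rho/\sqrt{2\pi e}\le\rho/4. \tag{11}$$

The function $\pi_if(t-\delta\mid a)-\pi_jf(t\mid a)$ vanishes at $t=b(a)$ and has Lipschitz constant at most $(\pi_i+\pi_j)\rho/4$. The polynomial $P_{ij}=t-Q(a)$ makes the wrong choice only between $b(a)$ and $Q(a)$. Therefore

$$\varepsilon_{ij}(P_{ij})\le(\pi_i+\pi_j)\frac\rho8\int(b-Q)^2d\nu. \tag{12}$$

Combine (10) and (12), and use $\sum_{i<j}(\pi_i+\pi_j)=k-1$. ■

The proof also gives a robustness bound for LDA itself. Suppose the priors are equal, $f$ is even, and the covariance of $u$ is a multiple of $I$. The population LDA rule then uses $Q\equiv\delta/2$. The function $b-\delta/2$ is odd, so it has mean zero, and (10) holds for this $Q$ with $d=0$. Hence LDA is within $(k-1)(\rho-1)^2/32$ of the Bayes error in every dimension, with no assumption of ellipticity.

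## 4. CHOOSING THE DEGREE

### 4.1 An upper bound

For each $i<j$, choose $\widehat P_{ij}\in\mathcal P_d$ to minimize the number of misclassified observations among those from groups $i$ and $j$. Call the resulting rule the *empirical polynomial rule*. It uses no knowledge of $\rho$, $A$ or $V$.

**Theorem 3.** *Assume (2)–(3), let $n\ge(p+1)^2$, and take $d=\lfloor\log n/(2\log(p+1))\rfloor$. The empirical polynomial rule satisfies*

$$EL_n-L^*\le\frac{(k-1)(\rho-1)^2}{16}\,\frac{\log(p+1)}{\log n}+Ck^2n^{-1/4}. \tag{13}$$

**Proof.** We have

$$P[g=i,\ P(x)\le0]+P[g=j,\ P(x)>0]=\int\min(w_i,w_j)+\varepsilon_{ij}(P).$$

The sets $\{P>0\}$, $P\in\mathcal P_d$, have Vapnik–Chervonenkis dimension at most $N$. The expected uniform deviation of the empirical version of the left side is therefore at most $C\sqrt{N/n}$ (Devroye and Lugosi 2001, chaps. 3–4). Thus

$$E\varepsilon_{ij}(\widehat P_{ij})\le\inf_{P\in\mathcal P_d}\varepsilon_{ij}(P)+C\sqrt{N/n}. \tag{14}$$

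Now use (8), (9) and $N\le(p+1)^d\le\sqrt n$. ■

### 4.2 A matching lower bound

The next result shows that the first term in (13) cannot be removed by any method. It also exhibits the situation described informally in Section 2.

**Theorem 4.** *There are absolute constants $p_0,c,C$ with the following property. Let $p\ge p_0$, $p\le n\le\exp(p^{1/5})$, $\rho>1$ and $\beta=\min(\rho-1,1)$. Consider two equiprobable groups with centroids $\pm e_1$. There is a prior $\Pi$ on even error densities with identity covariance, each satisfying (3) after a change of scale, such that:*

*i) the population LDA rule has error $\Phi(-1)$ for each of these densities;*

*ii) $\displaystyle\int L^*\,d\Pi\le\Phi(-1)-c\beta^2\,\frac{\log p}{\log n}$;*

*iii) every sample rule satisfies $\displaystyle\int EL_n\,d\Pi\ge\Phi(-1)-\frac{C\beta^2}{n}$.*

The construction uses a random function that has bounded derivatives but depends on many more than $n$ parameters. Let $q=p-1$ and $K=\binom qd$. Let $\xi=(\xi_S)$ be independent standard normal variables indexed by the $d$-element subsets of $\{1,\dots,q\}$, and put

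$$G_\xi(a)=(dK)^{-1/2}\sum_S\xi_S\prod_{l\in S}a_l.$$

The following lemma is proved in Appendix 7.2.

**Lemma 1.** *Let $q$ be large and let $d$ be odd with $3\le d\le q^{1/5}$. There are smooth odd functions $\Gamma_\xi$ on $\mathbb R^q$, measurable in $\xi$, such that $|\Gamma_\xi|\le1$ and $|\nabla\Gamma_\xi|+\|\nabla^2\Gamma_\xi\|\le C$ everywhere. If $a\sim N(0,I_q)$ is independent of $\xi$, then*

$$E[\Gamma_\xi(a)-\tanh G_\xi(a)]^2\le Ce^{-c\sqrt q},\qquad E\,\Gamma_\xi(a)^2\ge c/d. \tag{15}$$

**Proof of Theorem 4.** *A problem on the line.* Fix a smooth, odd, compactly supported function $\omega$ with $\omega(1)=1$ and $\int t\omega(t)\phi(t)\,dt=0$. For small $|\gamma|$,

$$\phi^\gamma(t)=\phi(t)[1+\gamma\omega(t)]$$

is a strongly log-concave density with mean zero and variance one.

Consider equiprobable groups with densities $\phi^\gamma(t-1)$ and $\phi^\gamma(t+1)$, and let $\ell(\gamma)$ be their Bayes error. Since $\omega$ is odd, classification by the sign of $t$ has error exactly $\Phi(-1)$.

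By strong log-concavity, the difference of the two densities has a single zero. At $t=0$ this difference equals $-2\phi(1)\gamma$, and its derivative there is $2\phi(1)+O(\gamma)$. The zero is therefore $\gamma+O(\gamma^2)$. Integrating half the absolute difference between $0$ and that zero gives $\Phi(-1)-\ell(\gamma)=\phi(1)\gamma^2/2+O(|\gamma|^3)$. Hence, for some fixed $\gamma_0>0$,

$$c\gamma^2\le\Phi(-1)-\ell(\gamma)\le C\gamma^2,\qquad|\gamma|\le\gamma_0. \tag{16}$$

*The prior.* Let $d$ be the least odd integer not smaller than $3\log n/\log p$. For large $p$,

$$3\le d\le\frac{5\log n}{\log p}\le q^{1/5},\qquad K\ge(q/d)^d\ge q^{4d/5}\ge n^2.$$

Put $\alpha=c_1\beta$ for a small absolute constant $c_1\le\gamma_0$. Let $\Pi$ be the law of the random density

$$f_\xi(t,a)=\phi(t)\phi_q(a)\,[1+\alpha\Gamma_\xi(a)\omega(t)].$$

Each $f_\xi$ is even and has identity covariance. By Lemma 1, the Hessian of $-\log f_\xi$ lies between $(1-C\alpha)I$ and $(1+C\alpha)I$. The ratio of these bounds is at most $\rho$ when $c_1$ is small.

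Population LDA classifies by the sign of $t$, which proves *i)*. The Bayes error, averaged over $\Pi$, is $E\ell(\alpha\Gamma_\xi(a))$. So *ii)* follows from (15) and (16).

*The best sample rule.* The component $a$ of the new observation is independent of $\xi$, of $D_n$ and of the new label. Also, $\phi^\gamma$ is affine in $\gamma$. Given $D_n$ and $a$, the two conditional densities of $t$ are therefore $\phi^{\bar\gamma}(t\mp1)$, where

$$\bar\gamma=\alpha E[\Gamma_\xi(a)\mid D_n,a].$$

By (16), every sample rule has average error at least $\Phi(-1)-CE\bar\gamma^2$.

Let $\mathcal K(D_n)$ be the Kullback–Leibler divergence of the posterior law of $\xi$ from its prior. Its mean is the mutual information between $\xi$ and $D_n$. Comparing with Gaussian errors, and bounding the divergence by the chi-squared distance,

$$E\mathcal K(D_n)\le n\,E\,KL(f_\xi\|\phi_p)\le Cn.$$

Take a unit vector $\psi\in L^2(\phi_q)$ and put $F(\xi)=\langle\psi,\tanh G_\xi\rangle$. The monomials in $G_\xi$ are orthonormal, so $F$ is $K^{-1/2}$-Lipschitz. It is odd in $\xi$, so it has mean zero. Gaussian concentration gives $Ee^{zF}\le e^{z^2/2K}$ for all $z$. The variational formula for relative entropy then gives

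$$E[F\mid D_n]\le\sqrt{2\mathcal K(D_n)/K}.$$

Taking the supremum over $\psi$, squaring and averaging,

$$E\,\big\|E[\tanh G_\xi\mid D_n]\big\|^2_{L^2(\phi_q)}\le Cn/K\le C/n.$$

Together with (15), this yields $E\bar\gamma^2\le C\alpha^2(n^{-1}+e^{-c\sqrt q})\le C\beta^2/n$, which is *iii)*. ■

Parts *ii)* and *iii)* give $R_n(p,k,\rho)\ge c\beta^2\log p/\log n$ for large $p$. For $k>2$, give the remaining groups prior probability zero. With Theorem 3 this proves (4). Since $R_n$ is nonincreasing in $n$, there is also a criterion for consistency.

**Corollary 1.** *Fix $k\ge2$ and $\rho>1$, and let $p\to\infty$. Sample rules with $EL_n-L^*\to0$ uniformly over (2)–(3) exist if and only if $\log n/\log p\to\infty$.*

The order $1/d$ in Theorem 2 is also optimal among bounds that do not depend on $p$. For two groups, a bound of smaller order could be inserted in (14) with $n=(p+1)^{2d}$, and letting $p\to\infty$ would contradict Theorem 4.

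### 4.3 Fisher's method applied to monomials

Minimizing a count of errors is computationally difficult. For two groups there is a simple alternative. Code the labels as $y=\pm1$, fit $\widehat P\in\mathcal P_d$ by least squares, and classify by its sign. Apart from the intercept, this is Fisher's discriminant function computed from the monomials of degree at most $d$. It is a case of the flexible discriminant analysis of Hastie, Tibshirani and Buja (1994).

**Theorem 5.** *Assume (2)–(3) with two groups of positive prior probability, and suppose $\delta=|A^{-1}(\mu_1-\mu_2)|$ lies in a compact interval $\mathcal I\subset(0,\infty)$. For $n$ and $d$ as in Theorem 3, the least squares rule satisfies*

$$EL_n-L^*\le C(\rho,\mathcal I)\left(\frac{\log(p+1)}{\log n}\right)^{2/3}.$$

**Proof.** Constants in this proof may depend on $\rho$ and $\mathcal I$. Take $A=I$ and centroids $\pm\theta$, with $|\theta|=\delta/2$. The regression function is $\eta=E(y\mid x)=\tanh(\lambda/2)$, where $\lambda=\log(w_1/w_2)$. It satisfies $|\nabla\eta|\le\rho|\theta|$.

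The marginal law of $x$ need not be log-concave, so we dominate it. The density $\tilde f(x)=\int f(x-z\theta)\phi(z)\,dz$ is $(1+|\theta|^2)^{-1}$-strongly log-concave. Expand the logarithm of its integrand about $z=\pm1$ and use $\nabla^2V\preceq\rho I$, as in the derivation of (11). This gives

$$f(x\mp\theta)\le\sqrt{e(1+\rho|\theta|^2)}\;\tilde f(x).$$

Theorem 1, applied to $\tilde f$, now shows that $\inf_{P\in\mathcal P_d}E[\eta(x)-P(x)]^2\le C/d$.

Let $\widehat\eta$ be $\widehat P$ truncated to $[-1,1]$, which has the same sign. Theorem 11.3 of Györfi et al. (2002) concerns truncated least squares over a linear space of dimension $N$. For responses bounded by one and any design, it states that

$$E(\widehat\eta-\eta)^2\le CN(1+\log n)/n+8\inf_PE(\eta-P)^2.$$

Since $N\le\sqrt n$, the left side is at most $C/d$.

The derivative of $\lambda$ in the direction of $\theta$ is at least $\delta$, and the conditional densities in that direction are bounded by (11). Hence $P[|\eta(x)|\le z]\le Cz$ for all $z>0$. Wherever the signs of $\eta$ and $\widehat\eta$ differ, $|\eta|\le|\widehat\eta-\eta|$. Therefore

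$$EL_n-L^*\le z\,P[|\eta(x)|\le z]+z^{-1}E(\widehat\eta-\eta)^2\le Cz^2+C/(zd).$$

Take $z=d^{-1/3}$. ■

This rule is computable in time polynomial in $n$. Under the assumptions of Theorem 5, it is consistent whenever the condition in Corollary 1 holds.

## 5. ROBUSTNESS TO HETEROSCEDASTICITY

A dimension-free degree is still enough when the groups differ in dispersion or shape, provided their relative Fisher information is bounded. The rate obtained is slower.

**Theorem 6.** *Let two equiprobable groups have densities $f_i=e^{-V_i}$, with $V_i\in C^2(\mathbb R^p)$, $\nabla^2V_i\succeq I$, and $\int|\nabla(V_1-V_2)|^2f_i\le J$ for $i=1,2$. For every $d\ge1$ there is a polynomial rule of degree $d$ with*

$$L(r)-L^*\le\frac{\sqrt J}{2(d+1)^{1/4}}+\frac{4J+J^2}{\log^2(d+1)}.$$

*For fixed $J$, the rule of Theorem 3 is therefore uniformly consistent over this class when $\log n/\log(p+1)\to\infty$.*

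**Proof.** Put $\lambda=V_2-V_1$. After normalization, $\sqrt{f_1f_2}$ is 1-strongly log-concave. Theorem 1 gives $P\in\mathcal P_d$ with

$$\int(\lambda-P)^2\sqrt{f_1f_2}\le J/(d+1).$$

Under either $f_i$, the variance of $\lambda$ is at most $J$ by the Poincaré inequality. Its absolute mean is at most $J/2$ by the logarithmic Sobolev inequality. Thus $\int\lambda^2f_i\le J+J^2/4$.

The excess error is half the integral of $|f_1-f_2|$ over the set where $P$ makes the wrong choice. On that set $|\lambda|\le|\lambda-P|$, and everywhere $|f_1-f_2|\le|\lambda|e^{|\lambda|/2}\sqrt{f_1f_2}$. Splitting at $|\lambda|=T$ gives

$$L(r)-L^*\le\tfrac12e^{T/2}\sqrt{J/(d+1)}+(J+J^2/4)/T^2.$$

Take $T=\frac12\log(d+1)$. The last assertion follows from (14). ■

This covers mildly heteroscedastic versions of the inverse location-scale model of Velilla and Hernández (2002, sec. 5). Let the groups be distributed as $u$ and $\mu+B^{-1}u$, where $u$ is centered and satisfies (3). At $x=u$,

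$$\nabla V_2-\nabla V_1=B^{\mathsf T}[\nabla V(B(u-\mu))-\nabla V(u)]+(B^{\mathsf T}-I)\nabla V(u).$$

Now $Euu^{\mathsf T}\preceq I$ and $E\nabla V(u)\nabla V(u)^{\mathsf T}\preceq\rho I$. The second moment of this difference is therefore bounded in terms of $\rho$, $|\mu|$ and $\|B-I\|_F$. Interchanging the groups gives the other bound. After a common change of scale, Theorem 6 applies with a value of $J$ that depends only on these quantities and on $\|B^{-1}\|$.

## 6. FINAL COMMENTS

Within model (2)–(3) and the range in (4), the results give a precise meaning to the claim that data support only simple boundaries. Boundaries of degree $d$ lose at most a multiple of $1/d$, whatever the dimension. With about $p^d$ observations, no method has a worst-case loss of smaller order. Reducing that loss by a large factor requires raising the sample size to a power. This complements the explanation of Velilla and Hernández: LDA can be impossible to improve appreciably even when it is not consistent.

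There are limits to what has been proved. Theorem 4 is a worst-case statement, and particular error laws may be much easier to learn. Condition (3) excludes heavy tails, and with them several of the elliptical families treated by those authors. The upper and lower bounds have the same dependence on $\rho$ for $1<\rho\le2$, apart from the estimation term in (13), but not for large $\rho$. Finally, the polynomial-time rule of Theorem 5 is only shown to reach the exponent $2/3$, while the minimax exponent is $1$.

## 7. APPENDIX

### 7.1 Proof of the identities (6)

Since $\mu$ has compact support, the spatial derivatives of $h_s$, and those of $W_s$ of order at least two, are bounded. Indeed, apart from a constant term in $\nabla^2W_s$, they are conditional cumulants of bounded variables divided by powers of $s$. Moreover, $\nabla W_s$ grows at most linearly and $f_s$ has Gaussian tails. These bounds are locally uniform in $s>0$, and they justify the differentiations and integrations by parts below.

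Both $f_s$ and $h_sf_s$ solve the heat equation $\partial_s=\frac12\Delta$. Hence

$$\partial_sh_s=\Box h_s,\qquad\Box=\tfrac12\Delta-\nabla W_s\cdot\nabla.$$

For $F=h_s^2$ or $F=|\nabla h_s|^2$ we have $\int(\mathcal L_sF)f_s=0$, and so

$$\frac d{ds}\int Ff_s=\int(\partial_sF+\tfrac12\Delta F)f_s=\int(\partial_sF-\Box F)f_s.$$

Direct differentiation gives

$$(\partial_s-\Box)h_s^2=-|\nabla h_s|^2,$$

$$(\partial_s-\Box)|\nabla h_s|^2=-\|\nabla^2h_s\|_F^2-2\nabla h_s\cdot(\nabla^2W_s)\nabla h_s.$$

The first formula yields $m'=-e$. The second yields the expression for $e'$, by the integrated Bochner identity

$$\int(\mathcal L_sh_s)^2f_s=\int\big[\|\nabla^2h_s\|_F^2+\nabla h_s\cdot(\nabla^2W_s)\nabla h_s\big]f_s.\qquad■$$

### 7.2 Proof of Lemma 1

Write $G=G_\xi$ as $G(a)=\mathcal A(a,\dots,a)$, with $\mathcal A$ a symmetric $d$-linear form. For unit vectors $v_1,\dots,v_d$, the variable $\mathcal A(v_1,\dots,v_d)$ is centered Gaussian. Applying the Cauchy–Schwarz inequality to the $d!$ orderings of each set $S$ bounds its variance by

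$$\sigma_0^2=\frac1{dK\,d!}\le\frac1{d(q-d)^d}\le\frac C{dq^d}. \tag{17}$$

*Uniform bounds.* The unit sphere has a $1/(2d)$-net with at most $(5d)^q$ points. The norm $\|\mathcal A\|$ is at most twice the maximum of $|\mathcal A|$ over $d$-tuples from this net. A union bound shows that the event

$$\Omega=\{\|\mathcal A\|\le C\sqrt d\,q^{(1-d)/2}\}$$

has probability at least $1-e^{-q}$.

Let $\mathcal B=\{|a|^2\le q(1+1/d)\}$. For $\xi\in\Omega$, $a\in\mathcal B$ and $j=2,3$,

$$\|\nabla^jG(a)\|\le d^j|a|^{d-j}\|\mathcal A\|\le Cd^{j+1/2}q^{(1-j)/2}\le C, \tag{18}$$

where the last step uses $d\le q^{1/5}$.

*The gradient at a fixed point.* For fixed $a\in\mathcal B$, the vector $\nabla G(a)$ is centered Gaussian. By (17), its covariance matrix has norm at most $d^2|a|^{2d-2}\sigma_0^2\le Cd/q$. Each coordinate has variance at most

$$\frac{|a|^{2d-2}}{dK(d-1)!}=d\,|a|^{2d-2}\sigma_0^2\le\frac Cq.$$

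Thus $E|\nabla G(a)|^2\le C$. By Gaussian concentration, there is an absolute constant $M_0$ with $P[|\nabla G(a)|>M_0]\le e^{-cq/d}$.

*Truncation.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Define

$$\Gamma_\xi(a)=\mathbf 1_\Omega(\xi)\,\tanh G(a)\;\chi\!\left(\frac{|\nabla G(a)|^2}{M_0^2}\right)\chi\!\left(2d\Big(\frac{|a|^2}q-1\Big)\right).$$

This function is smooth and bounded by one. It is odd because $d$ is odd. On its support, $a\in\mathcal B$ and $|\nabla G(a)|\le\sqrt2M_0$. By (18) and $d\le\sqrt q$, each factor has bounded first and second derivatives there. This proves the derivative bounds.

For $a\sim N(0,I_q)$ we have $P[|a|^2>q(1+1/(2d))]\le e^{-cq/d^2}$. Hence $\Gamma_\xi(a)=\tanh G(a)$ outside an event of probability at most

$$e^{-q}+e^{-cq/d}+e^{-cq/d^2}\le Ce^{-c\sqrt q}.$$

The difference of the two functions never exceeds one, so the first bound in (15) follows.

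*Size.* Orthonormality gives $EG(a)^2=1/d$. Given $a$, the variable $G(a)$ is centered Gaussian with variance at most $\sigma_0^2|a|^{2d}$. Therefore

$$EG(a)^4\le3\sigma_0^4E|a|^{4d}\le3\sigma_0^4(q+4d)^{2d}\le C/d^2.$$

By the Paley–Zygmund inequality, $G(a)^2\ge1/(2d)$ with probability at least $c$. Thus $E\tanh^2G(a)\ge c/d$. For large $q$, the first bound in (15) now gives the second. ■
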